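# Agnostic Boosting without an Advantage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boosting is normally applied to learners that beat random guessing. For a $(\gamma_0,\varepsilon_0,\delta_0,m_0)$ agnostic weak learner this is the condition $\gamma_0>\varepsilon_0$, and the known sample bounds diverge as $\varepsilon_0$ approaches $\gamma_0$. We show that the condition is unnecessary. For $\varepsilon_0\ge\gamma_0\ge1/2$, boosting is possible exactly when $\delta_0<\frac12(1-\varepsilon_0+\gamma_0)^{m_0}$. For fixed $\delta_0<1/2$, $m_0=\Omega(\gamma_0^{-2})$ and a base class of VC dimension $d\le m_0/\ln m_0$, it is possible until $\varepsilon_0-\gamma_0$ reaches order $1/(\gamma_0m_0)+1/\sqrt{dm_0}$, and no further. Around this threshold, our booster has near-optimal sample complexity for small target error. It returns a majority vote and runs in time polynomial in the sample size when the other parameters are fixed.

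**Keywords:** boosting, agnostic learning, weak learning, sample complexity.

## 1 Introduction

Boosting (Schapire, 1990; Freund and Schapire, 1997) builds an accurate classifier from a learner that has only a small advantage over random guessing. To fix terms, let $\mathcal X$ be a countable input space and $\mathcal F\subseteq\{\pm1\}^{\mathcal X}$ a nonempty reference class. For a distribution $\mathcal D$ over $\mathcal X\times\{\pm1\}$, write

$$\operatorname{err}_{\mathcal D}(h)=\mathbb P[h(x)\ne y],\qquad \operatorname{cor}_{\mathcal D}(h)=1-2\operatorname{err}_{\mathcal D}(h),\qquad \mathrm{err}^*=\inf_{f\in\mathcal F}\operatorname{err}_{\mathcal D}(f).$$

The distribution is *realizable* if some $f\in\mathcal F$ has error zero. An agnostic learner must reach error $\mathrm{err}^*+\varepsilon$ with probability $1-\delta$ on every distribution. We use the weak counterpart of this goal introduced by Ghai and Singh (2024).

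**Definition 1 (Agnostic weak learner).** Let $\gamma_0,\varepsilon_0,\delta_0\in[0,1]$ and $m_0\in\mathbb N$. A randomized algorithm $\mathcal W$ with outputs in a base class $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ is a $(\gamma_0,\varepsilon_0,\delta_0,m_0)$ *agnostic weak learner* for $\mathcal F$ if, given $m_0$ independent examples from any distribution $\mathcal P$, it returns with probability at least $1-\delta_0$ a hypothesis $h$ with

$$\operatorname{cor}_{\mathcal P}(h)\ge\gamma_0\sup_{f\in\mathcal F}\operatorname{cor}_{\mathcal P}(f)-\varepsilon_0. \tag{1}$$

On realizable distributions, (1) promises error at most $1/2-\theta$, where $\theta=(\gamma_0-\varepsilon_0)/2$ is the *advantage*. For $\theta>0$ and $\operatorname{VC}(\mathcal H)=d$, da Cunha et al. (2025) boost $\mathcal W$ with $\tilde O(d/(\theta^2\varepsilon^2))$ examples. The follow-up by da Cunha et al. (2026a) does so in time polynomial in the sample size. Both papers call a weak learner non-trivial when $\theta>0$. Their lower bound is $\tilde\Omega(d/(\gamma_0^2\varepsilon^2))$, which stays finite as $\theta\to0$. This suggests a question.

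> Is a weak learner with zero or negative advantage really trivial? If not, where does boosting become impossible?

Call the parameters $(\gamma_0,\varepsilon_0,\delta_0,m_0)$ *boostable* if one algorithm agnostically learns every $\mathcal F$ given any weak learner for $\mathcal F$ with these parameters. The algorithm is not told $\mathcal F$ or $\mathcal H$. It draws examples, calls $\mathcal W$ on sequences of its choice, and then outputs any classifier determined by what it has seen. The numbers of examples and calls may depend only on the parameters and on $\varepsilon,\delta$.

**Theorem 2 (Exact threshold).** *Let $\eta=\varepsilon_0-\gamma_0\ge0$.*

*(a) If $\delta_0<\frac12(1-\eta)^{m_0}$, the parameters are boostable by a majority vote.*

*(b) If $\delta_0\ge\frac12(1-\eta)^{m_0}$ and $\gamma_0\ge1/2$, they are not boostable.*

For example, take a learner that reads ten examples and promises only error at most $0.6$, with probability $0.95$. It can be boosted to any accuracy, since $\frac12\cdot0.8^{10}>0.05$.

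The threshold moves further when $\gamma_0$ is small or the base class is simple. Let $d\in\mathbb N\cup\{\infty\}$ be an upper bound on $\operatorname{VC}(\mathcal H)$, let $k=\min\{d,m_0\}$, and define

$$\tau=\frac1{\gamma_0m_0}+\frac1{\sqrt{dm_0}},\qquad \bar\theta=\max\{\theta,\tau\},\qquad \bar d=\min\left\{\frac d{\bar\theta^2},\ \frac{\sqrt{km_0}}{\bar\theta}\right\}.$$

In the next two theorems, $\delta_0\in(0,1/2)$, and the constants depend only on $\delta_0$.

**Theorem 3 (Upper bound).** *There are $c,C>0$ for which the following holds. Suppose $m_0\ge1/\gamma_0^2$ and $\theta\ge-c\tau$. Given $n$ examples from any $\mathcal D$, Algorithm 1 returns with probability at least $1-\delta$ a majority vote $v$ of outputs of $\mathcal W$ with*

$$\operatorname{err}_{\mathcal D}(v)\le \mathrm{err}^*+C\sqrt{\mathrm{err}^*\cdot\frac{\bar d\ln n+\ln(2/\delta)}n}+C\,\frac{k\bar\theta^{-2}\ln^2n+\ln(2/\delta)}n .$$

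*When this bound is not vacuous, the algorithm makes $O(n^{m_0+2})$ calls to $\mathcal W$ and performs $n^{O(\bar d+m_0)}$ other operations, including hypothesis evaluations.*

**Theorem 4 (Lower bounds).** *There are $c,C>0$ such that the following hold whenever $m_0\ge C/\gamma_0^2$.*

*(a) Suppose $d\le m_0/\ln m_0$ or $d=\infty$. If $\theta\le-C\tau$, then the class of all functions on $\mathbb N$ has a $(\gamma_0,\varepsilon_0,\delta_0,m_0)$ agnostic weak learner with $\operatorname{VC}(\mathcal H)\le d$. No algorithm learns this class.*

*(b) If $d\ge C\ln m_0$ and $\theta\le c\gamma_0$, then some class of VC dimension at least $c\bar d/\ln^2m_0$ has such a weak learner. Learning it requires $\Omega(\bar d/(\varepsilon^2\ln^2m_0))$ examples for $\varepsilon,\delta<1/64$.*

Thus boosting stops at advantage $-\Theta(\tau)$. In the range covered by Theorems 3 and 4(b), its sample complexity is $\tilde\Theta(\bar d/\varepsilon^2)$ for $\varepsilon\le\bar\theta$.

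The results also close the earlier gap for small positive $\theta$. The customary sample size of a weak learner is $m_0=\tilde\Theta(d/\varepsilon_0^2)$. For $\varepsilon_0$ close to $\gamma_0$, this gives

$$\bar d=\tilde\Theta\left(\min\left\{\frac d{\gamma_0\theta},\ \frac{d^2}{\gamma_0^2}\right\}\right).$$

The first term is the geometric mean of the previous upper bound $d/\theta^2$ and lower bound $d/\gamma_0^2$. The second is the value at zero advantage.

## 2 Related works

The closest works are da Cunha et al. (2025, 2026a). From the second we borrow the pool of hypotheses built from all short sequences, with fresh seeds in each round. Like the first, we follow Hopkins et al. (2024) in running a realizable learner on many labelings and then validating. We quote the 2025 lower bound as restated in da Cunha et al. (2026a, Appendix B). A preprint version displays $\gamma_0-\varepsilon_0$ in place of $\gamma_0$, a form that Theorem 3 rules out. The efficient boosters of Kalai and Kanade (2009) and Ghai and Singh (2024) need $\varepsilon_0$ to shrink with the target error.

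Alon et al. (2023) and da Cunha et al. (2026b) refine the quantity $d/\theta^2$ through the $\gamma$-VC dimension of the base class. These bounds do not involve $m_0$ and still need a positive advantage. Bressan et al. (2025) separate trivial from boostable guarantees for general losses, where the weak learner meets its guarantee up to arbitrarily small slack given enough data. For the binary error their threshold is $1/2$. This agrees with ours in the limit $m_0\to\infty$.

Two earlier arguments use the weak learner's sample size. Goldman et al. (1995) show that weak learning with deterministic hypotheses needs $\Omega(\sqrt{\operatorname{VC}(\mathcal F)})$ examples. The comparison of memorization with random fluctuation in our Lemma 7 is in the spirit of that bound. Blanc et al. (2024, Fact 2.1) note that positive advantage implies strong learnability from $O(m_0/\theta)$ examples, through a bound on $\operatorname{VC}(\mathcal F)$. Our audit step turns this kind of dimension bound into a test that a booster can run without knowing $\mathcal F$. We are not aware of an earlier boosting theorem for $\theta\le0$.

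## 3 Notation and Preliminaries

We write $m=m_0$, $\kappa=\sqrt{km}$, $\beta=1/2-\delta_0$ and $[n]=\{1,\dots,n\}$. Note that $\kappa^2\ge m$ and $1/\kappa\le\tau$. A set or sequence used as a distribution stands for the uniform distribution on it. We set $\operatorname{sign}(0)=1$ and take $n$ even.

The letters $c,C$ denote positive constants that may change between occurrences. The universal constant $C_0\ge2$ is fixed in Appendix B, which lists the standard facts we use.

An *$(\alpha,\pi)$-learner* is a randomized map $\mathcal V$ from sequences of $m$ examples to $\mathcal H$ such that, for every realizable $\mathcal P$,

$$\mathbb P_{z\sim\mathcal P^m,\,b}\big[\operatorname{cor}_{\mathcal P}(\mathcal V(z,b))\ge\alpha\big]\ge\pi .$$

Here $b$ is the random seed and $\alpha,\pi\in(0,1]$.

## 4 Algorithm and Overview of Analysis

**Algorithm 1.** The input is a sample $S$ of size $n$, a failure probability $\delta$, the bound $d$, and $\mathcal W$ with its parameters.

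1. Turn $\mathcal W$ into an $(\alpha,\pi)$-learner $\mathcal V$ that calls $\mathcal W$ once, as described in Appendix A.
2. Let $N$ be the least positive integer with $\min\{C_0\kappa+\sqrt N,\ C_0\sqrt{dN}\}\le\alpha\pi N/4$. Set $R=\lceil2\alpha^{-2}\ln n\rceil$ and $M=\lceil2\pi^{-2}(N\ln n+\ln(4R/\delta))\rceil$.
3. Split $S$ into halves $S_1,S_2$. Let $U$ be the set of points occurring in $S_1$.
4. Draw independent seeds $b_{t,j}$ for $0\le t\le R$ and $j\in[M]$. Compute the pools $\mathcal B_t=\{\mathcal V(z,b_{t,j}):z\in(U\times\{\pm1\})^m,\ j\in[M]\}$.
5. *Audit.* A labeled set $A$ of $N$ distinct points *passes* if $\operatorname{cor}_A(\mathcal V(z,b_{0,j}))\ge\alpha$ for at least a $\pi/2$ fraction of the pairs $(z,j)\in A^m\times[M]$. List the labelings $y\in\{\pm1\}^U$ under which every $N$-subset of $U$ passes.
6. For each listed $y$ and $t=1,\dots,R$, let $Q_t$ give the example $(x,y(x))$ weight proportional to $\exp(-\alpha y(x)\sum_{s<t}h_s(x))$. Choose $h_t\in\mathcal B_t$ to maximize $\operatorname{cor}_{Q_t}$, breaking ties in a fixed way. Put $v_y=\operatorname{sign}(\sum_th_t)$.
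7. Return the $v_y$ of least error on $S_2$, or any pool hypothesis if the list is empty.

Step 1 rests on the fact that (1) holds for *every* distribution. Suppose the output of $\mathcal W$ on $\mathcal P$ typically sits just at the promised level. We perturb $\mathcal P$ at random, in a way that $m$ examples barely reveal. The perturbation lowers the correlation about half the time, so the promise would fail too often on the perturbed distribution. Hence $\mathcal W$ must exceed its promise on $\mathcal P$, by roughly the effect of the perturbation.

We use three perturbations:

- Adding one unseen example gains order $1/m$ and gives the exact threshold.
- Passing to an empirical distribution on about $\kappa^2$ examples gains order $1/\kappa$.
- Adding one point with noisy labels gains order $1/(\gamma_0m)$.

The last gain uses the agnostic promise on noisy data. It cannot be derived from the realizable promise alone, as the remark after the proof of Theorem 2 shows.

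Boosting $\mathcal V$ in the usual way would put $k/\alpha^2$ under the square root in Theorem 3. The audit reduces this to $N=O(\bar d)$. A learner that sees $m$ examples cannot correlate well with random labels on $N$ points, so at most $n^N$ labelings pass. The labeling by a near-optimal $f^*\in\mathcal F$ does pass, and its vote approximates $f^*$. Validation therefore pays only $\ln(n^N)$.

For Theorem 4, the weak learner cuts an ordered domain at sample quantiles and takes a majority vote in each cell. The variance of a cell's contribution is at most about $\tau$ times its mean, so the total rarely falls below $-O(\tau)$. On a finite domain, random signs inside the cells add a positive gain, in the manner of CountSketch (Charikar et al., 2002).

## 5 Conclusion

For a weak learner with a fixed sample size, confidence can replace advantage. We located the resulting threshold and the leading term of the sample complexity around it.

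Some gaps remain. The exact threshold for $\gamma_0<1/2$ is open. For $m_0/\ln m_0<d<\infty$, Theorem 4(a) applied with $\lfloor m_0/\ln m_0\rfloor$ locates the threshold only within a factor $O(\sqrt{\ln m_0})$. We also do not claim that the $1/n$ term in Theorem 3 is optimal.

## Appendix A. Formal proofs of Theorems 2–4

We first state five lemmas, whose proofs are deferred to Appendix C. The first analyzes steps 2–7 of the algorithm.

**Lemma 5.** *Given an $(\alpha,\pi)$-learner, with probability at least $1-\delta$ Algorithm 1 returns $v$ with*

$$\operatorname{err}_{\mathcal D}(v)\le \mathrm{err}^*+C\sqrt{\mathrm{err}^*\cdot\frac{N\ln n+\ln(2/\delta)}n}+C\,\frac{k\alpha^{-2}\ln^2n+\ln(2/\delta)}n,$$

*where $N\le C\min\{\kappa/\alpha+1/\alpha^2,\ d/\alpha^2\}$ and $C$ depends only on $\pi$. When the bound is not vacuous, the algorithm makes $O(n^{m+2})$ calls and performs $n^{O(N+m)}$ other operations.*

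The next three lemmas correspond to the three perturbations.

**Lemma 6 (An unseen example).** *Let $\eta=\varepsilon_0-\gamma_0\in[0,1)$ and $\omega=2\delta_0/(1-\eta)^m<1$. Then $\mathcal W$ itself is an $(\alpha,\pi)$-learner with $\alpha=\frac{1-\omega}{2(m+1)}$ and $\pi=\frac{1-\omega}2$.*

**Lemma 7 (Resampling).** *Let $\beta>0$, $L=\lceil(8(C_0+2)\kappa/\beta)^2\rceil$ and $g_1=\beta/(4\sqrt L)$. If $0<2\theta+g_1\le1/2$, then there is a $(2\theta+g_1,\beta/2)$-learner that calls $\mathcal W$ once.*

**Lemma 8 (Label noise).** *Let $\beta>0$, $\gamma_0\le1/4$, $m\ge1/\gamma_0^2$ and $g_2=\beta^2/(16\gamma_0m)$. If $2\theta+g_2>0$, then there is a $(2\theta+g_2,\beta/2)$-learner that calls $\mathcal W$ once.*

For the last lemma, fix a distribution $\mathcal P$ and put

$$\mu(x)=\mathcal P(x,1)-\mathcal P(x,-1),\qquad \nu=1-\|\mu\|_1.$$

Fix also a partition of $\mathcal X$ into *cells* and a function $\phi:\mathcal X\to\{\pm1\}$. To *orient* $\phi$, draw a $\operatorname{Poisson}(m/4)$ number of examples. On cell $j$, output $s_j\phi$, where $s_j$ is the sign of $\sum y\phi(x)$ over the examples in that cell. Ties are broken by independent fair coins. Let $p_j$ be the mass of cell $j$, and let $w_j$ be the sum of $\mu(x)\phi(x)$ over its points. Cells of mass zero are ignored.

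**Lemma 9 (Orientation).** *Let $0<\lambda\le\gamma_0m/32$, and suppose that every cell is a singleton or has mass at most $m/(4\lambda^2)$. With probability at least $1-\delta_0/2$, the oriented function $h$ satisfies*

$$\operatorname{cor}_{\mathcal P}(h)\ge c_1G-\frac{C_1}\lambda-\frac{\gamma_0\nu}2,\qquad G=\sum_j|w_j|\min\Big\{1,\ m|w_j|,\ |w_j|\sqrt{m/p_j}\Big\},$$

*where $c_1,C_1>0$ depend only on $\delta_0$.*

### Proof of Theorem 2

Part (a) follows from Lemmas 5 and 6 with $d=\infty$.

For (b), let $\mathcal X=[K]$ and $\mathcal F=\{f\}$. The learner $\mathcal W_f$ takes a uniformly random function as its seed. It overwrites this function with $f$ at the points of its input and returns the result $h$.

**Showing that $\mathcal W_f$ is a weak learner.** Fix $\mathcal P$, and put $e=\operatorname{err}_{\mathcal P}(f)$, $p_+(x)=\mathcal P(x,f(x))$ and $\sigma=hf$. Then

$$\operatorname{cor}_{\mathcal P}(h)\ge\sum_xp_+(x)\sigma(x)-e.$$

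The right side of (1) equals $-\eta-2\gamma_0e$, which is at most $-\eta-e$. Call $s\in\{\pm1\}^K$ *bad* if $\sum_xp_+(x)s(x)<-\eta$. Failure of (1) then implies that $\sigma$ is bad.

Define $\sigma'$ like $\sigma$, from the same seed, but overwriting only at examples with $y_i=f(x_i)$. Since $\sigma'\le\sigma$, it is bad whenever $\sigma$ is. Given the sample, $\sigma'$ is uniform among the vectors that equal $1$ at those examples. Hence

$$\mathbb P[\sigma'=s]\le2^{-K}\,\mathbb E\prod_{i:\,y_i=f(x_i)}(1+s(x_i))=2^{-K}\Big(1+\sum_xp_+(x)s(x)\Big)^m .$$

For bad $s$, this is at most $2^{-K}(1-\eta)^m$. Since $s$ and $-s$ cannot both be bad, the failure probability is at most $\frac12(1-\eta)^m\le\delta_0$.

**Showing that it cannot be boosted.** Suppose a booster achieves $\varepsilon=\delta=1/5$ with $n$ examples and $q$ calls. Take $K\ge10(n+qm)$, draw $f$ uniformly, and let $\mathcal D$ be uniform on $[K]$ with labels given by $f$. The booster's view depends on at most $n+qm$ values of $f$, and given that view the other values are uniform. Its expected error is therefore at least $0.45$. Its guarantee bounds the expected error by $0.4$, a contradiction. ∎

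*Remark.* The assumption $\gamma_0\ge1/2$ was needed only for $e>0$. If (1) is required only on realizable distributions, the threshold is exact for every $\gamma_0$.

### Proof of Theorem 3

Let $g=\max\{g_1,g_2\}$ if $\gamma_0\le1/4$, and $g=g_1$ otherwise. We have $g_1=\Theta(1/\kappa)$, and $1/(\gamma_0m)\le4/\kappa$ when $\gamma_0>1/4$. So $g=\Theta(\tau)$ in both cases. Choose $c$ so that $\theta\ge-c\tau$ implies $2\theta\ge-g/2$.

If $2\theta\ge g/2$, take $\mathcal V=\mathcal W$ and $\alpha=2\theta$. Otherwise take the learner of Lemma 7 or Lemma 8, whichever attains $g$, and $\alpha=2\theta+g\in[g/2,3g/2]$. The hypothesis of Lemma 7 holds because $3g_1/2\le1/2$.

In each case $\mathcal V$ is an $(\alpha,\beta/2)$-learner with $\alpha=\Theta(\bar\theta)$. Since $\alpha\ge c/\kappa$, we have $1/\alpha^2=O(\kappa/\alpha)$, so $N=O(\bar d)$. Lemma 5 completes the proof. ∎

### Proof of Theorem 4

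In both parts $\mathcal F$ consists of all functions on $\mathcal X$, so (1) reads

$$\operatorname{cor}_{\mathcal P}(h)\ge2\theta-\gamma_0\nu. \tag{2}$$

**The learner.** Let $1\le r\le m/(6\ln m)$ be an integer, and suppose $\mathcal X\subseteq\mathbb N$ is divided into at most $r$ intervals, called blocks. Sort the first $m_1=\lfloor m/2\rfloor$ sample points. Call those of rank $\lceil jm_1/r\rceil$, for $j\in[r-1]$, *pivots*. The cells are the single pivots and the maximal pivot-free intervals within blocks. There are at most $3r$ cells.

The learner chooses a function $\phi$, specified below, and orients it using the remaining examples. If there are too few of them, it uses those it has. By Chebyshev's inequality this happens with probability at most $4/m$.

We claim that, except with probability $1/m$, every non-pivot cell has mass at most $8/r$. Generate the first $m_1$ points by applying the quantile function to uniform variables in $[0,1]$. A non-pivot cell of mass $p$ corresponds to an interval of length $p$ that contains at most $m_1/r$ of these variables. If $p>8/r$, this interval contains a grid interval $(4i/r,4(i+1)/r)$, whose expected count is $4m_1/r$. Chernoff's bound and a union bound give probability at most $re^{-m/(3r)}\le1/m$, as claimed.

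Outside these events, of total probability at most $5/m\le\delta_0/4$, we may apply Lemma 9 with

$$\lambda=\min\big\{\gamma_0m/32,\ \sqrt{rm/32}\big\}.$$

**Part (a).** For $d\le m/\ln m$, use the single block $\mathbb N$, $r=\lceil d/12\rceil$ and $\phi\equiv1$. The outputs change sign at most $2r-2$ times, so $\operatorname{VC}(\mathcal H)\le2r-1\le d$. For $d=\infty$, make every point a cell and take $\lambda=\gamma_0m/32$.

In both cases $1/\lambda=O(\tau)$. Since $G\ge0$, Lemma 9 gives (2) whenever $\theta\le-C\tau$. The class $\mathcal F$ has infinite VC dimension, so it is not learnable.

**Part (b).** Put

$$r=\Big\lfloor \frac{c_2k}{\ln m}\Big\rfloor,\qquad \theta'=\max\{\theta,1/\lambda\},\qquad u=\Big\lfloor c_3\min\Big\{\frac1{\theta'^2},\frac{\sqrt{m/r}}{\theta'}\Big\}\Big\rfloor .$$

The small constants $c_2,c_3\le1/6$ are fixed below, before the constants of the theorem. The hypotheses of the theorem then make $r$ as large, and $\theta'/\gamma_0$ as small, as we need. In particular $u\ge1$.

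Let $\mathcal X=[K]$ with $K=ru$, divided into $r$ blocks of size $u$. On each cell, let $\phi$ be an independent draw from the four-wise independent family of Fact 13.

We first bound the two VC dimensions. We have $K\le\sqrt{rm}\,\lambda\le m^2$. An output is specified by the pivots and by one family member and one sign per cell. Thus $\log_2|\mathcal H|=O(r\ln m)$, which is at most $d$ for small $c_2$. Moreover $\theta'=O(\bar\theta\sqrt{\ln m})$, so

$$\operatorname{VC}(\mathcal F)=K\ge c\min\Big\{\frac r{\theta'^2},\frac{\sqrt{rm}}{\theta'}\Big\}\ge\frac c{\ln^2m}\min\Big\{\frac k{\bar\theta^2},\frac\kappa{\bar\theta}\Big\}=\frac{c\,\bar d}{\ln^2m}.$$

The last equality uses $\bar\theta\le1$. It remains to verify (2).

If $\nu>1/2$, then $\gamma_0\nu/2\ge(2+C_1)\theta'$, and (2) follows from Lemma 9.

Suppose $\nu\le1/2$, and let $\mu_j$ be the restriction of $\mu$ to cell $j$. The cells with $\|\mu_j\|_1\ge p_j/4$ have total mass at least $1/4$. Those with $p_j<1/(32r)$ have total mass at most $1/8$. So the cells with both $\|\mu_j\|_1\ge p_j/4$ and $p_j\ge1/(32r)$ have total mass at least $1/8$. Call such a cell *good* if $|w_j|\ge p_j/(8\sqrt u)$.

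For each such cell, four-wise independence gives

$$\mathbb Ew_j^2=\|\mu_j\|_2^2\ge\frac{p_j^2}{16u},\qquad \mathbb Ew_j^4\le3(\mathbb Ew_j^2)^2.$$

By the Paley–Zygmund inequality the cell is good with probability at least $1/12$, independently of the others. It is always good if it is a singleton. The total mass of good cells therefore has mean at least $1/96$ and variance at most $8/r$. For large $r$, it is at least $1/200$ with probability at least $1-\delta_0/4$. In that case, using $m\ge r$,

$$G\ge\frac c{\sqrt u}\min\Big\{1,\sqrt{\frac m{ru}}\Big\}\ge\frac{c\,\theta'}{\sqrt{c_3}},$$

with $c$ universal. For small $c_3$ we get $c_1G\ge(2+C_1)\theta'$, and Lemma 9 gives (2). The failure probabilities sum to at most $\delta_0$. The sample lower bound follows from Fact 12(ii). ∎

## Appendix B. Auxiliary results

**Fact 10** (Vershynin, 2018, Section 8.3). *There is a universal $C_0\ge2$ such that, if $\operatorname{VC}(\mathcal H)\le d$, then both*

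$$\mathbb E\sup_{h\in\mathcal H}\Big|\sum_{i=1}^\ell\sigma_ih(x_i)\Big|\qquad\text{and}\qquad\mathbb E\sup_{h\in\mathcal H}\Big|\sum_{i=1}^\ell\big(y_ih(x_i)-\operatorname{cor}_{\mathcal P}(h)\big)\Big|$$

*are at most $C_0\sqrt{\ell\min\{d,\ell\}}$. In the first, the points are fixed and the signs $\sigma_i$ are independent and uniform. In the second, the examples are i.i.d. from $\mathcal P$.*

**Fact 11.** *If $\xi_1,\dots,\xi_\ell$ are i.i.d. signs with mean $\alpha\in[0,1/2]$ and $\ell\ge L/2$, then for $z\ge0$,*

$$\mathbb P\Big[\sum_i(\xi_i-\alpha)\ge-z\Big]\le\frac12+\frac{z+2}{\sqrt L}.$$

This follows from the Berry–Esseen theorem with constant $0.56$, since each sign has variance at least $3/4$ and normalized third absolute moment at most $1.45$.

**Fact 12.** *(i)* (Blumer et al., 1989) *For a class with growth function $\Pi$, with probability at least $1-\delta$ every member consistent with $\ell$ i.i.d. examples has error $O(\ln(2\Pi(2\ell)/\delta)/\ell)$.*

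*(ii)* (Anthony and Bartlett, 1999, Theorem 5.2) *Agnostically learning the class of all functions on $K$ points requires at least $K/(320\varepsilon^2)$ examples when $\varepsilon,\delta<1/64$.*

**Fact 13.** *There is a four-wise independent distribution of uniform signs on $[K]$ supported on at most $(2K)^4$ functions.*

One takes a fixed bit of a random polynomial of degree at most three over a binary field of size between $K$ and $2K$.

## Appendix C. Deferred proofs

### Proof of Lemma 5

The bound on $N$ follows from its definition and implies $N=O(k/\alpha^2)$. We may assume that the error bound is not vacuous. Then $kR\le n/4$ and $M=O(n)$.

**Size of the list.** Fix any seeds and any $N$ distinct points, and label the points uniformly at random to obtain $A$. Draw $(z,j)$ uniformly from $A^m\times[M]$, and let $h=\mathcal V(z,b_{0,j})$. The labels of the points outside $z$ are independent of $h$. Applying Fact 10 to the points of $z$ and a variance bound to the others gives

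$$\mathbb E|N\operatorname{cor}_A(h)|\le C_0\kappa+\sqrt N.$$

Applying Fact 10 to all the points gives the bound $C_0\sqrt{dN}$ instead. By Markov's inequality and the choice of $N$, we have $\mathbb P[\operatorname{cor}_A(h)\ge\alpha]\le\pi/4$. Hence some labeling of these points does not pass. The list thus shatters no $N$ points, and by the Sauer–Shelah lemma it has at most $n^N$ members.

**Computational complexity.** There are at most $(R+1)Mn^m=O(n^{m+2})$ calls. The restriction of a listed labeling to a subset of $U$ also passes the audit, and the bound $n^N$ holds on every subset. So the list can be built by adding one point at a time, in $n^{O(N+m)}$ operations. The same bound covers steps 6 and 7.

**Generalization error.** Fix $f^*\in\mathcal F$ with error at most $\mathrm{err}^*+1/n$. Let $v^*$ be the vote that step 6 would produce for the labeling $f^*|_U$. We use four events, each of which fails with probability at most $\delta/4$.

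*First, $f^*|_U$ is listed.* Take an $N$-subset $A$ labeled by $f^*$. The uniform distribution on $A$ is realizable. So the fractions of successful $z$ for the $M$ audit seeds are i.i.d. with mean at least $\pi$. By Hoeffding's inequality and a union bound, some subset fails with probability at most $n^Ne^{-M\pi^2/2}\le\delta/4$.

*Second, $v^*$ agrees with $f^*$ on $U$.* The distribution $Q_t$ is realizable and is determined by $S_1$ and the seeds of earlier rounds. By averaging, there is a sequence $z$ on which a fresh seed gives correlation at least $\alpha$ under $Q_t$ with probability at least $\pi$. Thus $\operatorname{cor}_{Q_t}(h_t)\ge\alpha$ in all rounds, except with probability $R(1-\pi)^M\le\delta/4$.

In that case Hoeffding's lemma gives $\mathbb E_{Q_t}e^{-\alpha yh_t(x)}\le e^{-\alpha^2/2}$ in every round. Therefore

$$\sum_{x\in U}\exp\Big(-\alpha f^*(x)\sum_th_t(x)\Big)\le\frac n2e^{-R\alpha^2/2}<1,$$

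so every point of $U$ has positive margin.

*Third, if $v^*$ agrees with $f^*$ on $U$, then*

$$\mathbb P_x[v^*(x)\ne f^*(x)]\le\xi:=C\,\frac{kR\ln n+\ln(2/\delta)}n .$$

If $k=d$, use Fact 12(i), since votes of $R$ hypotheses realize at most $(n+1)^{dR}$ patterns on $n$ points. If $k=m$, condition on the seeds. A vote is then given by one of at most $(Mn^m)^R$ descriptions, consisting of sample positions, labels and seed indices. Each description involves at most $mR\le n/4$ positions, so at least $n/4$ points of $S_1$ are independent of the vote it describes. A union bound gives failure probability at most $(Mn^m)^Re^{-\xi n/4}\le\delta/4$.

*Fourth, validation is accurate.* Put $\Lambda=(N\ln n+\ln(2/\delta))/n$. The votes are independent of $S_2$. By Bernstein's inequality and a union bound, all of them satisfy

$$|\operatorname{err}_{S_2}(v_y)-\operatorname{err}_{\mathcal D}(v_y)|\le C\sqrt{\operatorname{err}_{\mathcal D}(v_y)\Lambda}+C\Lambda .$$

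On these events, the output satisfies $\operatorname{err}_{S_2}(v)\le\operatorname{err}_{S_2}(v^*)$. Solving the resulting quadratic inequality gives

$$\sqrt{\operatorname{err}_{\mathcal D}(v)}\le\sqrt{\operatorname{err}_{\mathcal D}(v^*)}+C\sqrt\Lambda.$$

We square this and use $\operatorname{err}_{\mathcal D}(v^*)\le\mathrm{err}^*+1/n+\xi$ and $\Lambda=O(\xi)$ to conclude. ∎

### Proof of Lemma 6

Let $\mathcal P$ be realizable, and let $q$ be the probability that $\mathcal W$ returns correlation below $\alpha$ on $\mathcal P$. Put $t=(\eta+\alpha)/(1+\alpha)<1$. Draw $z\sim\mathcal P$, and let $\mathcal P_z$ be the mixture giving weight $1-t$ to $\mathcal P$ and weight $t$ to $z$. This mixture is realizable, so $\mathcal W$ has correlation below $-\eta$ on it with probability at most $\delta_0$.

With probability $(1-t)^m$, all the examples come from the component $\mathcal P$. Given this, the output $h$ is independent of $z$, and $\operatorname{cor}_{\mathcal P}(h)<\alpha$ with probability $q$. Such an $h$ errs on $z$ with probability at least $(1-\alpha)/2$. When it does,

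$$\operatorname{cor}_{\mathcal P_z}(h)<(1-t)\alpha-t=-\eta.$$

Hence

$$\delta_0\ge q\cdot\frac{1-\alpha}2\Big(\frac{1-\eta}{1+\alpha}\Big)^m .$$

By Bernoulli's inequality,

$$q\le\omega(1-\alpha)^{-(m+1)}\le\frac{\omega}{1-(m+1)\alpha}=\frac{2\omega}{1+\omega}.$$

So $1-q\ge(1-\omega)/2$. ∎

### Proof of Lemma 7

The learner $\mathcal V$ draws $I\in[L]^m$ uniformly. It replaces its $i$-th example by the example at the first position $i'$ with $I_{i'}=I_i$, and runs $\mathcal W$ on the result.

Let $\mathcal P$ be realizable and put $\alpha=2\theta+g_1$. The output of $\mathcal V$ has the law of $h=\mathcal W(Z_{I_1},\dots,Z_{I_m})$, where $Z=((x_i,y_i))_{i\in[L]}\sim\mathcal P^L$. Given $Z$, this input is an i.i.d. sample from the uniform distribution on $Z$, which is realizable. Thus

$$\mathbb P[\operatorname{cor}_Z(h)\ge2\theta]\ge1/2+\beta .$$

Let $J$ be the set of values in $I$, and put

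$$\Delta=\sup_{h'\in\mathcal H}\Big|\sum_{i\in J}\big(y_ih'(x_i)-\operatorname{cor}_{\mathcal P}(h')\big)\Big|.$$

Fact 10 gives $\mathbb E\Delta\le C_0\kappa$. Condition on $I$, the examples indexed by $J$, and the seed, and suppose that $\operatorname{cor}_{\mathcal P}(h)<\alpha$. Then $\operatorname{cor}_Z(h)\ge2\theta$ implies

$$\sum_{i\notin J}\big(y_ih(x_i)-\alpha\big)\ge-Lg_1-\Delta .$$

The signs $y_ih(x_i)$ in this sum are i.i.d. with mean below $\alpha$, and there are at least $L-m\ge L/2$ of them. By stochastic domination and Fact 11, the conditional probability of this event is at most $1/2+(Lg_1+\Delta+2)/\sqrt L$. Taking expectations,

$$\frac12+\beta\le\mathbb P[\operatorname{cor}_{\mathcal P}(h)\ge\alpha]+\frac12+\frac\beta4+\frac\beta8,$$

which gives the claim. ∎

### Proof of Lemma 8

Fix any $x_0\in\mathcal X$, and put $b=4\gamma_0\le1$ and $t=\beta^2/(32\gamma_0^2m)<1$. The learner $\mathcal V$ draws a uniform sign $s$. It replaces each example, independently with probability $t$, by $(x_0,y)$, where $y$ is a fresh sign of mean $sb$. It then runs $\mathcal W$ and returns the output $h$.

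Let $\mathcal P$ be realized by $f\in\mathcal F$, and let $\mathcal P_s$ be the mixture that $\mathcal W$ receives. By joint convexity of the squared Hellinger distance,

$$\big\|\sqrt{\mathcal P_+}-\sqrt{\mathcal P_-}\big\|_2^2\le2t\big(1-\sqrt{1-b^2}\big)\le2tb^2=\beta^2/m .$$

This quantity is subadditive over products, and its square root bounds the total variation distance. So $\mathcal P_+^m$ and $\mathcal P_-^m$ are at total variation distance at most $\beta$. It follows that $\mathbb P[h(x_0)=s]\le(1+\beta)/2$.

Consequently, with probability at least $\beta/2$, both $h(x_0)=-s$ and (1) holds for $\mathcal P_s$. Since $\operatorname{cor}_{\mathcal P_s}(f)\ge1-2t$, we then have

$$(1-t)\operatorname{cor}_{\mathcal P}(h)-tb\ge2\theta-2\gamma_0t .$$

Thus $(1-t)\operatorname{cor}_{\mathcal P}(h)\ge2\theta+2\gamma_0t=2\theta+g_2>0$, which gives the claim. ∎

### Proof of Lemma 9

By Poisson thinning, the signs $s_j$ are independent. Fix a cell and drop its index. By symmetry we may assume $w\ge0$. Put $b=w/p$ and $t=mp/4$. The vote $Y=\sum y\phi(x)$ in the cell is a sum of a $\operatorname{Poisson}(t)$ number of i.i.d. signs of mean $b$.

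**The bias of one vote.** We claim that $\rho=\mathbb Es$ satisfies

$$\rho\ge c\min\{1,bt,b\sqrt t\}\qquad\text{and}\qquad1-\rho\le2e^{-b^2t/2}. \tag{3}$$

The second inequality follows from Chernoff's bound $\mathbb P[Y\le0]\le\exp(-t(1-\sqrt{1-b^2}))$.

For the first, the probabilities of $Y=i$ and $Y=-i$ are in the ratio $(1+b)^i:(1-b)^i$. Hence $\rho\ge\mathbb E\tanh(b|Y|)$. If $t\le1$, then $|Y|=1$ with probability at least $t/e$, so $\rho\ge cbt$. If $t>1$, then

$$\mathbb EY^2=t+b^2t^2,\qquad \mathbb EY^4=t+3t^2+4b^2t^2+6b^2t^3+b^4t^4\le5(\mathbb EY^2)^2 .$$

The Paley–Zygmund inequality gives $\mathbb P[Y^2\ge t/2]\ge1/20$, so $\rho\ge c\min\{1,b\sqrt t\}$. This proves (3).

**Variance against mean.** We assign to each cell a variable $X$ with $\mathbb EX\ge\rho w$ and $\operatorname{Var}X\le C\,\mathbb EX/\lambda$.

If the cell is a singleton with $b\le\gamma_0/8$, let $X$ be the constant $w$. Since $2w\le\gamma_0p/4\le\gamma_0(p-w)/2$, we have $X\le sw+\gamma_0(p-w)/2$.

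Otherwise let $X=sw$, and put $z=\lambda w$. Then $bt=mw/4\ge z$. If $p\le m/(4\lambda^2)$, then $b^2t=mw^2/(4p)\ge z^2$. If the cell is a singleton with $b>\gamma_0/8$, then $b^2t\ge\gamma_0mw/32\ge z$. In either case, (3) gives

$$\mathbb EX\ge cw\min\{1,z\},\qquad \operatorname{Var}X=w^2(1-\rho^2)\le\begin{cases}w^2=wz/\lambda,&z\le1,\\ 4w^2e^{-z/2}\le3w/\lambda,&z>1,\end{cases}$$

as required.

**Summing over cells.** The sum of $p_j-|w_j|$ over singleton cells is at most $\nu$. Therefore

$$\operatorname{cor}_{\mathcal P}(h)=\sum_js_jw_j\ge\sum_jX_j-\frac{\gamma_0\nu}2 .$$

Let $E=\sum_j\mathbb EX_j$. By (3), $E\ge cG$. By independence, the variance of $\sum_jX_j$ is at most $CE/\lambda$. Chebyshev's inequality shows that, with probability at least $1-\delta_0/2$,

$$\sum_jX_j\ge E-\sqrt{\frac{2CE}{\lambda\delta_0}}\ge\frac E2-\frac C{\lambda\delta_0}.$$

Combining the last two displays proves the lemma. ∎
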